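# Iterative Trimming under Random Outputs: The Order of Convergence Is 3/2 in High-Dimensional Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative trimmed loss minimization (ITLM) repeatedly keeps the samples of lowest loss and retrains on them. For linear regression in which bad samples carry random outputs, Shen and Sanghavi state a quadratic convergence rate from $n=\Omega(d\log d)$ samples. We show that with Gaussian features in high dimension the true order is $3/2$.

First, suppose that $2d\le n\le d^{1.1}$ and that the noise level is at least $\exp(-d^{0.3})$. Then every procedure that accesses the features only by weighted least-squares retraining needs $\log_{3/2}\frac{\log n}{\log(n/d)}-O(1)$ retrainings to reach polynomially small error. So the quadratic rate fails, both for ITLM and for every other selection rule of this kind.

Second, ITLM reaches the noise level in $\log_{3/2}\log n+O(1)$ rounds while reusing the same $n\ge Cd$ samples. This holds if the bad fraction is a small constant, or if the initial error and the noise are small. It also covers mixtures of boundedly many separated regressions. When $n$ is proportional to $d$, the two bounds agree up to an additive constant.

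## 1 Introduction

A convenient defence against bad training data is to let the learner clean its own training set: fit a model, keep the samples it fits well, and fit again. Shen and Sanghavi [SS19a] call this ITLM. The method treats the learner as a black box and pays one retraining per round, so the number of rounds is its main cost.

For linear regression with $n=\Omega(d\log d)$ samples, [SS19a] states two rates. Under arbitrary corruptions, each round halves the error. Under random outputs or mixtures, each round squares it (their Theorems 7 and 8). We ask what the best rate in the random setting is, for ITLM or for any rule that could replace it.

Our **starting observation** is a heuristic count. When the error is $E$, about $nE$ bad samples survive trimming, and their labels are off by about $E$. Each moves the next model by a vector of length about $E\sqrt d/n$. The sum has a mean of order $E^2$, but it fluctuates by
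$$\sqrt{d/n}\;E^{3/2}.$$
The fluctuation dominates once $E<d/n$.

Two things stand between this count and a theorem. A better rule might avoid the surviving bad samples, or cancel their effect using earlier models. In the other direction, ITLM reuses its data, so its error might line up with a few bad feature vectors and hide large corruptions. We rule out both. **Our contributions** are:

**(a)** In **Theorem 5**, we show that under Gaussian random outputs no adaptive choice of sample weights or labels beats order $3/2$. This needs $2d\le n\le d^{1.1}$ and noise at least $\exp(-d^{0.3})$. **Proposition 8** adds a noiseless one-round counterexample to both quadratic rates in [SS19a].

**(b)** In **Theorem 6**, we show that ITLM attains order $3/2$ with $O(d)$ Gaussian samples and no sample splitting, given a small bad fraction, or a close start and small noise.

**(c)** In **Corollary 7**, we combine the two. For $n\asymp d$, a small bad fraction and the noise range above, ITLM uses the optimal number of retrainings up to an additive constant.

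**Notations.** We write $\gamma=d/n$, and $a\wedge b$, $a\vee b$ for minimum and maximum. Norms are Euclidean or operator norms, and $P_V$ is the orthogonal projection onto $V$. For $A\subseteq[n]$, $X_A$ and $v_A$ keep the rows in $A$ and set the rest to zero. We put $h(x)=x\log(e/x)$, $h(0)=0$ and $h_A=h(|A|/n)$. Throughout, $n$ is large, *w.h.p.* means with probability $1-O(1/n)$, and the constants $c,C>0$ may change between lines.

## 2 Related Work

**Iterative trimming.** Linear convergence under arbitrary corruptions goes back to [BJK15], and the first step of our upper bound follows that paper and [SS19a]. Later work treats mixed regression [SS19b] and generalized linear models [ADKS22]. The contraction arguments of [BJK15, SS19a] control the selected bad rows $A$ through $\|X_A\|^2$. This is about $d$ even for one row, so they cannot give a factor below order $d/n$.

**Superlinear rates.** The closest results concern alternating minimization for mixed regression. The exponent $3/2$ was found there by [GR20] and shown to be sharp for that algorithm by [CPT23]. Both draw fresh samples in every round, and neither bounds other algorithms. Reweighted least squares converges superlinearly once $\|X(\theta-\theta^\star)\|_1$ is below the smallest corruption [PKV22]. Under random outputs, that radius is about $n^{-2}$ in parameter space.

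**Reusing Gaussian data.** Conditioning a Gaussian matrix on an algorithm's history is a standard technique [Bol14], also used for matrix–vector query lower bounds [BHSW20]. The recent work [CCPV25] derives state evolution for repeated convex solves on the same data, under smoothness assumptions that hard trimming does not meet. We condition exactly on each solve, which introduces a determinant as in the Kac–Rice formula. We combine this with a leave-out perturbation in the style of [EBB+13].

## 3 Setup and Corruption Models

Let $X\in\mathbb R^{n\times d}$ have independent $N(0,1)$ entries and rows $x_i^\top$. The labels are
$$y=X\theta^\star+b+\eta,\qquad \eta\sim N(0,\sigma^2I),\quad 0\le\sigma\le1,$$
where $\eta$ is independent of $X$ and $b$ vanishes on clean samples. We consider two settings from [SS19a].

- **Random outputs.** Here $\|\theta^\star\|=1$, and each sample is bad independently with a fixed probability $\rho\in(0,1)$. A bad label equals $\eta_i$ plus an independent $N(0,1)$ variable.
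- **Mixtures.** Each bad sample follows one of at most $k-1$ other fixed regression vectors, all at distance at least $1$ from $\theta^\star$. The assignment is independent of $(X,\eta)$.

The upper bound uses only the following properties. The starting point $\theta_0$ is deterministic.

**Assumption 1 (unstructured corruptions).**

1. There is a deterministic subspace $V_0\ni\theta_0-\theta^\star$ of dimension at most $k$ such that $X|_{V_0^\perp}$ is independent of $(X|_{V_0},b,\eta)$.
2. W.h.p., $b$ has at most $\varepsilon n$ nonzero entries, each of magnitude at least $n^{-2}$, and
$$\#\{i:0<|b_i|\le s\}\le20(ns+\log n)\quad\text{for all }s>0.$$

Both settings satisfy this for any fixed $\varepsilon$ above the bad fraction. For part 1, take the span of $\theta_0-\theta^\star$ together with $\theta^\star$ (random outputs) or with the differences between components (mixtures). For part 2, given the assignment, the $b_i$ are independent and $\Pr(0<|b_i|\le s)\le s$. A union bound and Chernoff bounds at $s=2^j/n$ give the claim.

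## 4 ITLM and General Retraining Procedures

**Algorithm 1 (ITLM [SS19a], with full updates).** Given $\theta_0$ and $\alpha\in(0,1)$, repeat for $t=0,1,\dots$:

1. Let $S_t$ index the $\lfloor\alpha n\rfloor$ entries of $r_t=y-X\theta_t$ of smallest magnitude, breaking ties by index.
2. Let $\theta_{t+1}$ be the least-squares fit on $S_t$.

We write $\Delta_t=\theta_t-\theta^\star$ and $E_t=\|\Delta_t\|$. The lower bound applies to a much larger class.

**Definition 2 (retraining procedure).** The procedure sees $y$ and knows the data model, but does not see $X$. In call $t$ it submits labels $\tilde y\in\mathbb R^n$ and a nonnegative diagonal matrix $W$ with at least $d$ positive entries. It receives
$$\theta_t=\arg\min_\theta\|W^{1/2}(\tilde y-X\theta)\|^2$$
and all the predictions $X\theta_t$. Its calls and its final estimate are arbitrary measurable, possibly randomized, functions of what it has seen.

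This class includes ITLM started from zero or from least squares. It also includes trimming schedules, soft reweighting, relabeling and extrapolation from earlier models. We call $u_t=W(\tilde y-X\theta_t)$ the *training residual*. The normal equations say that $X^\top u_t=0$.

## 5 Theoretical Guarantees and Their Limits

Both bounds start from an exact description of what the calls reveal.

**Lemma 3 (features given the history).** Let $V_0$ be a deterministic subspace, and let the initial information $\mathcal F_0$ determine $X|_{V_0}$. Suppose that, given $\mathcal F_0$, the pair $(\theta^\star,X|_{V_0^\perp})$ has a density $\mu$ with respect to the product of some measure and Lebesgue measure. Let $\mathcal F_t$ be the history after $t$ adaptive calls, and put
$$V_t=V_0+\operatorname{span}(\theta_1,\dots,\theta_t),\qquad U_t=\operatorname{span}(u_1,\dots,u_t),\qquad G_t=X|_{V_t^\perp}.$$
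Then $\mathcal F_t$ determines $X|_{V_t}$. Given $\mathcal F_t$, the pair $(\theta^\star,G_t)$ has density proportional to $\mu\,|Q_t(G_t)|$, where $G_t$ ranges over the linear maps $V_t^\perp\to U_t^\perp$. The polynomial $Q_t$ is determined by $\mathcal F_t$ and has two properties:

1. In any orthonormal bases, it has degree at most $2t$ in each row and in each column.
2. $|Q_t(GO)|=|Q_t(G)|$ for every orthogonal map $O$ of $V_t^\perp$.

For ITLM, define the leverage of a set $A$ among the past training residuals by $\lambda_t(A)^2=\sum_{i\in A}(P_{U_t})_{ii}$.

**Lemma 4 (alignment requires leverage).** Suppose Assumption 1 holds and $n\ge Cd$, where $C=C(\alpha,k)$. Then w.h.p., for all $t\le\log n$, all $A\subseteq[n]$ and all unit vectors $v\in V_0+\operatorname{span}(\Delta_1,\dots,\Delta_t)$,
$$\|X_Av\|\le C\sqrt n\,\big((t+1)\sqrt{h_A}+\lambda_t(A)\big).$$

**Remark.** For a worst-case direction $v$, the left side is about $\sqrt d$ even when $|A|=1$. Lemma 4 replaces this term, along the trajectory, by a leverage that we can bound by induction.

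We now state the lower bound.

**Theorem 5 (no procedure beats order 3/2).** Consider random outputs with $\theta^\star$ uniform on the unit sphere, $2d\le n\le d^{1.1}$ and $\exp(-d^{0.3})\le\sigma\le1$. For any retraining procedure, let $\tau_t$ be the distance from $\theta^\star$ to the span of its first $t$ models. Then w.h.p.
$$\tau_{t+1}\ge10^{-2}\sqrt\rho\,\gamma\,\tau_t^{3/2}\qquad\text{for all }t\le\log n\text{ with }\tau_t\ge d^{-1/2}.$$
Consequently there is $C=C(\rho)$ such that, for $\delta\in[0,1/e]$, a procedure making at most
$$\log_{3/2}\frac{\log(n\wedge\delta^{-1})}{\log(n/d)}-C$$
calls has error greater than $\delta$ w.h.p.

**Remark.** Take $n\asymp d\log d$, $\sigma=1/n$ and a small $\rho$. The random-output rate in [SS19a, Theorem 7] would give error $d^{-1/2}$ after $\log_2\log d+O(1)$ rounds. Theorem 5 requires $(1-o(1))\log_{3/2}\log d$ rounds, about $1.71$ times as many. That rate therefore cannot hold as stated. Its proof bounds the top eigenvalue of the selected bad rows' Gram matrix by a multiple of their number, which omits a term of order $d$. The linear rate for arbitrary corruptions is unaffected.

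The next result is the corrected guarantee.

**Theorem 6 (ITLM attains order 3/2).** Fix $\alpha,\nu>0$ and $k$. There are $c,C>0$, depending only on these, with the following property. Suppose Assumption 1 holds, $\alpha+\varepsilon\le1-\nu$, $n\ge Cd$, and either

- (i) $\varepsilon\le c$ and $E_0\le1$, or
- (ii) $E_0+\sigma\le c$.

Put $a_t=(E_t\vee\frac{\log n}n)\wedge1$. Then w.h.p., for all $t\le\frac1{12}\log n$,
$$E_{t+1}\le C\,36^t\log^{3/2}(e/a_t)\,\big(a_t+\sqrt{\gamma a_t}\big)E_t+C\sigma.\tag{1}$$
On the same event, for every $\delta\in[0,1/e]$,
$$E_T\le\delta+C\sigma\qquad\text{whenever}\qquad T\ge\log_{3/2}\log(n\wedge\delta^{-1})+C.$$
In particular, if $\sigma=0$, recovery is exact after $\log_{3/2}\log n+C$ rounds.

**Remark.** The error decays doubly exponentially, so the factor $36^t$ costs only a constant number of rounds. Case (ii) allows the clean samples to be a minority.

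Applying Theorem 6 with $\delta/2$ and comparing with Theorem 5 gives the following.

**Corollary 7 (optimal number of retrainings).** Fix $\alpha$. Consider random outputs with $\theta^\star$ uniform on the sphere, $\rho$ a sufficiently small constant and $n/d$ a sufficiently large constant. Let $\delta\le1/e$ and $\exp(-d^{0.3})\le\sigma\le c\delta$. The least number of calls with which a retraining procedure achieves error at most $\delta$ with probability $1/2$ is
$$\log_{3/2}\log(n\wedge\delta^{-1})\pm O(1).$$
ITLM started from zero attains this bound.

The term $\sqrt\gamma\,E^{3/2}$ in (1) is also present without noise, and for mixtures.

**Proposition 8 (one round).** Let $\sigma=0$ and $C\log n\le d\le\lfloor\alpha n\rfloor$. Consider random outputs, or two mixture components at distance $1$ with fixed positive proportions. Let $v$ be a unit vector orthogonal to $\theta^\star$ in the first case, and to the difference of the components in the second. If $\theta_0=\theta^\star+Ev$ with $n^{-1/2}\le E\le1$, then w.h.p. $E_1\ge c\sqrt\gamma\,E^{3/2}$.

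For $n\asymp d\log d$ and $E=n^{-1/2}$, this exceeds the $O(E^2)$ bound of [SS19a, Theorems 7 and 8] by a factor $n^{1/4-o(1)}$.

## 6 Discussion

In the setting of Corollary 7, keeping the lowest losses is essentially the best use of a least-squares learner. Learned weights, relabeling and memory of earlier models save at most a constant number of rounds.

Some cases remain open. When $n/d$ grows, our two round counts differ by $O(\log\log(n/d))$. This is a lower-order term at $n\asymp d\log d$, but not when $n/d$ is polynomial. For mixtures and for exactly noiseless data, our lower bound covers only one round of ITLM. We have not treated nonlinear links or non-Gaussian features.

## Appendix A. The Law of the Features Given the History

We use two standard Gaussian facts.

*Singular values* [Ver18]. The singular values of a $p\times q$ standard Gaussian matrix with $p\ge q$ lie within $\sqrt q+s$ of $\sqrt p$, except with probability $2e^{-s^2/2}$.

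*Polynomials.* Let $Q$ have degree at most $q$ in a standard Gaussian vector in $\mathbb R^N$. For every event $\mathcal E$ and point $x$,
$$\mathbb E[|Q|1_{\mathcal E}]\le3^q\Pr(\mathcal E)^{1/2}\,\mathbb E|Q|,\tag{2}$$
$$|Q(x)|\le\big(3\sqrt{N+1}\,(1+\|x\|)\big)^q\,\mathbb E|Q|.\tag{3}$$
Indeed, hypercontractivity gives $\|Q\|_4\le3^{q/2}\|Q\|_2$ [OD14], so Hölder's inequality gives $\|Q\|_2\le3^q\|Q\|_1$. Cauchy–Schwarz then yields (2). For (3), expand $Q$ in the at most $(N+1)^q$ orthonormal Hermite polynomials of degree at most $q$. By the three-term recurrence, each is bounded at $x$ by $(1+\|x\|)^q$. Apply Cauchy–Schwarz again.

**Proof of Lemma 3.** We induct on $t$, starting from $Q_0=1$, and drop the subscript $t$. Let $(W,\tilde y)$ be the next call, and let $\xi$ be the component of its answer in $V^\perp$. Let $P$ project onto the orthogonal complement of the known space $W^{1/2}XV$.

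Minimizing over the component in $V$ leaves the objective $\|PW^{1/2}(\tilde y-G\xi)\|^2$. Define the known quantities
$$M=P_{U^\perp}W^{1/2}PW^{1/2}P_{U^\perp},\qquad f=P_{U^\perp}W^{1/2}PW^{1/2}\tilde y,$$
and regard $M$ as an operator on $U^\perp$. Note that $f\in\operatorname{range}M$. With $z=G\xi$,
$$G^\top MG\,\xi=G^\top f,\qquad u':=P_{U^\perp}u_{t+1}=f-Mz.\tag{4}$$
The matrix $G^\top MG$ is a Schur complement of $X^\top WX$, so it is almost surely positive definite.

The call reveals exactly $\Psi(G)=(\xi,z)$. If $f=0$, it reveals nothing and the induction step is trivial. Otherwise $\xi\ne0$ almost surely. Up to a null set, the fibre of $\Psi$ is the affine space
$$\{G:\ G\xi=z,\ G^\top u'=0\}.$$
Restriction to $\xi^\perp$ identifies this space with the maps $V_{t+1}^\perp\to U_{t+1}^\perp$. By the coarea formula, the conditional density on the fibre is the old density divided by the Jacobian of $\Psi$. We compute that Jacobian up to factors constant on the fibre.

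*Case 1: $\operatorname{rank}M>\dim V^\perp$.* Almost surely $f\notin\operatorname{range}(MG)$, so $u'\ne0$. The map $\Psi$ takes values in the hypersurface $z^\top(f-Mz)=0$. Its tangent space is the kernel of
$$\varphi(\dot\xi,\dot z)=(u'-Mz)^\top\dot z.$$
This functional is nonzero, since $z^\top(u'-Mz)=-z^\top Mz<0$. Differentiating $G\xi=z$ and $G^\top(f-Mz)=0$ gives
$$(\dot G\xi,\ \dot G^\top u')=R_G(\dot\xi,\dot z),\qquad R_G(\dot\xi,\dot z):=(\dot z-G\dot\xi,\ G^\top M\dot z).$$
The left side is a linear map of $\dot G$ that is constant along the fibre. Its image is the kernel of $\varphi'(p,q)=u'^\top p-\xi^\top q$.

On the full space, $|\det R_G|=\det(G^\top MG)$. Also $\varphi'\circ R_G=\varphi$, and both functionals are constant along the fibre. So the determinant of $R_G$ between the two kernels is a constant times $\det(G^\top MG)$. The Jacobian of $\Psi$ is therefore proportional to $1/\det(G^\top MG)$, and we set $Q_{t+1}=Q_t\det(G^\top MG)$.

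*Case 2: $\operatorname{rank}M=\dim V^\perp$.* Now $\operatorname{range}(MG)=\operatorname{range}M$, so $u'=0$ and $\Psi$ takes values in $\{Mz=f\}$. We have $\dot G\xi=\dot z-G\dot\xi$ with $\dot z\in\ker M$. The map on the left is onto $U^\perp$ and constant along the fibre. The map on the right has determinant $\pm\det(P_{\operatorname{range}M}G)$. We multiply $Q_t$ by this determinant.

Every minor of a matrix is affine in each row and each column, and more generally in each factor of a rank-one update. By Cauchy–Binet, the new factor therefore has degree at most two in any row or column, in either case. Its absolute value is unchanged by right multiplication by an orthogonal map. Both properties survive restriction to later fibres. ∎

## Appendix B. Proofs of the Lower Bounds

**Proof of Theorem 5.** Fix the procedure's randomness, and apply Lemma 3 with $V_0=\{0\}$ and $\mathcal F_0$ generated by $y$. Write $\phi_s$ for the $N(0,s^2)$ density and set $s^2=1+\sigma^2$. Then
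$$\mu\propto e^{-\|X\|_F^2/2}\prod_i\big[(1-\rho)\phi_\sigma(y_i-x_i^\top\theta^\star)+\rho\,\phi_s(y_i)\big].$$
The $y_i$ are independent $N(0,s^2)$ variables. Call $i$ *extreme* if $e^{-y_i^2/2s^2}<\gamma/8$, which has probability at most $\gamma/8$. W.h.p. there are at most $d/4$ extreme indices, and $\|X\|,\|y\|\le3\sqrt n$.

**Step I: progress is controlled by one column.** Fix $t\le\log n$ and drop the subscript. Write $\theta^\star=P_V\theta^\star+\tau v$ with $\|v\|=1$. Split $G$ into the column $g=Gv$ and its restriction $G_\perp$ to $V^\perp\cap v^\perp$. Likewise write $\xi=\xi_vv+\xi_\perp$.

If $\xi_v=0$, then $\tau_{t+1}=\tau$. Otherwise $\tau_{t+1}=\tau\|\xi_\perp\|/\|\xi\|$, and (4) gives
$$\xi_\perp=w-\xi_vLg,\qquad L=(G_\perp^\top MG_\perp)^{-1}G_\perp^\top M,\qquad w=(G_\perp^\top MG_\perp)^{-1}G_\perp^\top f.$$
Let $H=V^\perp\cap v^\perp\cap w^\perp$, and let $\Pi$ project onto $L^\top H$. Since $LG_\perp=I$, we have $\|x\|\le\|X\|\,\|L^\top x\|$ for $x\in H$. Hence $\operatorname{rank}\Pi\ge d-t-2\ge d/2$, and
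$$\|\Pi g\|\le\|X\|\,\|P_HLg\|\le\|X\|\,\|\xi_\perp\|/|\xi_v|.$$
Because $\|\Pi g\|\le\|X\|$, it follows that
$$\tau_{t+1}\ge\frac{\|\Pi g\|}{\sqrt2\,\|X\|}\,\tau.\tag{5}$$

Now condition on $\mathcal F_t$, $\theta^\star$ and $G_\perp$. This fixes $\Pi$ and $\bar r=y-XP_V\theta^\star$. We may assume that $\|\bar r\|\le n$ and that at most $d/4$ indices are extreme. The law of $g$ is proportional to $|Q(g)|\,\nu(dg)$, where $\deg Q\le2t$ and $\nu$ is the probability measure on $U^\perp$ with density proportional to
$$e^{-\|g\|^2/2}\prod_i\big[(1-\rho)\phi_\sigma(\bar r_i-\tau g_i)+\rho\,\phi_s(y_i)\big].$$

**Step II: under $\nu$, the column is rarely small.** Expanding the product writes $\nu$ as a mixture of Gaussians indexed by the bad set $B$. Let $K_B$ be the principal submatrix of $\sigma^2I+\tau^2P_{U^\perp}$ on $B^c$. The weight of $B$ is proportional to
$$\prod_{i\in B}\rho\phi_s(y_i)\cdot(1-\rho)^{|B^c|}\det(2\pi K_B)^{-1/2}\,F(B),\qquad F(B)=\exp\big(-\tfrac12\bar r_{B^c}^\top K_B^{-1}\bar r_{B^c}\big).$$
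The function $F$ is increasing in $B$. Indeed, its quadratic form is the supremum of $2x^\top\bar r-x^\top(\sigma^2I+\tau^2P_{U^\perp})x$ over $x$ supported on $B^c$.

All but at most $t$ eigenvalues of $K_B$ equal $\sigma^2+\tau^2$, and the rest lie in $[\sigma^2,\sigma^2+\tau^2]$. So, up to a factor in $[1,(\sqrt2/\sigma)^t]$, the weight is proportional to $F(B)$ times a product measure. This product measure includes $i$ in $B$ with odds
$$\frac{\rho}{1-\rho}\cdot\frac{\sqrt{\sigma^2+\tau^2}}{s}\,e^{-y_i^2/2s^2}.$$
For non-extreme $i$, the inclusion probability is at least $p:=\rho\gamma\tau/24$.

Put $N(B)=\sum_{i\in B}\Pi_{ii}$. Given $B$, the vector $g$ is a Gaussian with independent coordinates, conditioned on at most $t$ linear equations. Before conditioning, the variances are at most $1$, and equal to $1$ on $B$. The conditional covariance $\Sigma_B$ therefore satisfies $\Sigma_B\preceq I$ and $\operatorname{tr}(\Pi\Sigma_B)\ge N(B)-t$. Whatever the mean is,
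$$\mathbb E\big[e^{-\|\Pi g\|^2/2}\mid B\big]\le\det(I+\Pi\Sigma_B\Pi)^{-1/2}\le e^{(t-N(B))/4}.$$

The non-extreme indices carry at least $d/4$ of the trace of $\Pi$. Since $1-e^{-x/4}\ge x/5$ on $[0,1]$, the product measure has $\mathbb Ee^{-N/4}\le e^{-pd/20}$. Harris's inequality [Har60] says that an increasing and a decreasing function are nonpositively correlated under a product measure. So reweighting by $F$ cannot raise this expectation. Markov's inequality now gives
$$\nu\big(\|\Pi g\|^2\le pd/20\big)\le(2/\sigma)^te^{-pd/40}.$$

**Step III: restoring the polynomial.** Each component of $\nu$ has covariance at least $\sigma^2/2$ on $U^\perp$. Its mean minimizes $\|g\|^2+\sigma^{-2}\|(\bar r-\tau g)_{B^c}\|^2$ over $U^\perp$, so it has norm at most $n/\sigma$. In the standardized coordinates of any component, a point of $U^\perp$ with norm at most $n$ thus has norm at most $3n/\sigma^2$.

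Applying (3) to each component and averaging gives $\max_{\|g\|\le n}|Q(g)|\le(n/\sigma)^{4t}\,\mathbb E_\nu|Q|$. Under the true conditional law, therefore,
$$\Pr\big(\|g\|\le n,\ \|\Pi g\|^2\le pd/20\big)\le(n/\sigma)^{5t}e^{-pd/40}.$$
If $\tau\ge d^{-1/2}$, then $pd\ge cd^{0.4}$, whereas $t\log(n/\sigma)=O(d^{0.3}\log d)$. A union bound over $t$, together with (5), shows that w.h.p. $\tau_{t+1}^2\ge\rho\gamma^2\tau_t^3/8640$ in all the required rounds. This proves the first claim.

**Step IV: the final estimate.** Put $a=10^{-4}\rho\gamma^2$ and $\delta'=\delta\vee d^{-1/2}$. The recursion reads $a\tau_{t+1}\ge(a\tau_t)^{3/2}$, with $\tau_0=1$. For large $C$, the bound on the number $T$ of calls implies
$$(3/2)^T\log(1/a)\le\tfrac14\log(1/\delta').$$
By induction, $\tau_T\ge a^{(3/2)^T}\ge\delta'^{1/4}>2\delta'$.

By property 2 in Lemma 3, the law of $\theta^\star$ given $\mathcal F_T$ is invariant under rotations of $V_T^\perp$. So, except with probability $e^{-cd}$, the component of $\theta^\star$ in $V_T^\perp$ makes an angle of at least $30^\circ$ with the line through the corresponding component of the estimate. The error is then at least $\tau_T/2>\delta$. ∎

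**Proof of Proposition 8.** Given the assignment, the entries of $r_0$ are independent centered Gaussians with variance at least $E^2$. W.h.p. fewer than $\lfloor\alpha n\rfloor$ of them have magnitude at most $\alpha E/2$, so all of those are selected.

Each bad sample independently satisfies $\alpha E/8\le|b_i|\le\alpha E/4$ and $|x_i^\top v|\le\alpha/4$ with probability at least $cE$. Such samples are selected, so w.h.p. $\|b_{S_0}\|^2\ge cnE^3$.

The vector $b_{S_0}$ is independent of $X$ restricted to a subspace of dimension $d-2$. Hence w.h.p. $\|X^\top b_{S_0}\|\ge\frac12\sqrt d\,\|b_{S_0}\|$. The claim follows from $X_{S_0}^\top X_{S_0}\Delta_1=X^\top b_{S_0}$ and $\|X\|^2\le9n$. ∎

## Appendix C. Proofs for the ITLM Algorithm

When $\gamma$ is small, the following hold w.h.p. for all $A\subseteq[n]$ and all $S$ of size $\lfloor\alpha n\rfloor$:
$$\begin{gathered}\|X\|\le3\sqrt n,\qquad X_S^\top X_S\succeq cnI,\qquad\|X_A\|^2\le C(d+nh_A),\\ \|X_AP_{V_0}\|^2\le Cnh_A,\qquad\|\eta_A\|^2\le C\sigma^2nh_A.\end{gathered}\tag{6}$$
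The upper bounds follow from the singular value bound and a union bound over the at most $e^{nh_A}$ sets of each size.

For the lower bound, each slab $\{x:|x^\top v|\le\alpha/4\}$ with $\|v\|=1$ has Gaussian measure below $\alpha/4$. Slabs have VC dimension $O(d)$, so w.h.p. their empirical measures deviate uniformly by $O(\sqrt\gamma)+o(1)$ [Ver18]. Thus no slab contains more than $\alpha n/2$ rows, which gives the bound. We work on the event (6).

**Proof of Lemma 4.** Apply Lemma 3 with $\mathcal F_0$ generated by $(X|_{V_0},b,\eta)$, and with labels $\zeta=b+\eta$ in every call. The answers are the $\Delta_t$, and $\mathcal F_t$ determines $S_t$. Given $\mathcal F_t$, the matrix $G=G_t$ is standard Gaussian reweighted by $|Q_t|$.

Fix $t\le\log n$. Write $W$ for the indicator matrix of $S_t$, and put $\Delta=\Delta_{t+1}$ and $u=u_{t+1}$. Take $\xi,u'$ as in (4). Let a hat denote normalization, with $\hat0=0$, and put $\ell=(t+1)nh_A$. We show that, for every nonempty $A$,
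$$\|X_A\hat\xi\|\le C\sqrt\ell+C\sqrt n\,\|(\hat u')_A\|.\tag{7}$$

This suffices. Over successive rounds, the nonzero $\hat\xi$ form an orthonormal basis of $V_t\cap V_0^\perp$, and the nonzero $\hat u'$ form one of $U_t$. Summing the squares of (7), and using (6) on $V_0$, gives the lemma.

Let $c_1$ be a small absolute constant. If $\ell>c_1d$, then (7) follows from (6). So assume $\ell\le c_1d$, which implies $t+\log n\le c_1d$.

**Step I: leave out the rows of $A$.** Let the columns of $J$ be an orthonormal basis of $P_{U^\perp}\mathbb R^A$. Put $Z=J^\top G$, extended by zero on $V$, and $X^0=X-JZ$. Let $\Delta^0$ be the least-squares fit of $\zeta$ on $S_t$ with features $X^0$, using the pseudoinverse if necessary. Put $\xi^0=P_{V^\perp}\Delta^0$.

Given $\mathcal F_t$ and $X^0$, the vector $\xi^0$ is fixed, and $Z$ is standard Gaussian reweighted by a polynomial of degree at most $2t|A|\le2\ell$. Without the reweighting, the bounds
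$$\|Z\|\le2\sqrt d,\qquad\|Z\xi^0\|\le C\sqrt\ell\,\|\xi^0\|$$
fail with probability at most $4e^{-20\ell}$. By (2), they fail with probability at most $2e^{-7\ell}$ under the true law. So they hold w.h.p. for all such $A$ and $t$.

Since $X^\top u=0$, the normal equations give
$$X^{0\top}WX^0(\Delta^0-\Delta)=-Z^\top J^\top u+X^{0\top}WJZ\xi.$$
For small $\gamma$, the smallest singular value of $WX^0$ is at least $c\sqrt n$. Therefore
$$D:=\|\Delta^0-\Delta\|\le C\frac{\sqrt d}{n}\|J^\top u\|+\frac C{\sqrt n}\|Z\xi\|.$$
Also $\|Z\xi\|\le\|Z\xi^0\|+2\sqrt d\,D\le C\sqrt\ell\,\|\xi\|+C\sqrt d\,D$. Substituting for $D$ and absorbing the term $C\sqrt\gamma\,\|Z\xi\|$, we obtain
$$\|X_A\xi\|\le\|Z\xi\|\le C\sqrt\ell\,\|\xi\|+C\gamma\|J^\top u\|.\tag{8}$$
The first inequality holds because $G\xi\in U^\perp$.

**Step II: bound the last term.** By the singular value bound and a union bound, w.h.p. $\|X^\top w\|\ge\frac12\sqrt d\,\|w\|$ for every $w$ supported on a set $A$ with $nh_A\le c_1d$. Since $X^\top w=X^\top P_{U^\perp}w$, such $w$ satisfy $\|P_{U^\perp}w\|\ge\sqrt\gamma\,\|w\|/6$. Moreover $\langle P_{U^\perp}w,u\rangle=\langle w,u'_A\rangle$. Hence
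$$\|J^\top u\|\le6\gamma^{-1/2}\|u'_A\|.$$

The vector $f$ in (4) is determined by $\mathcal F_t$. Applying (2) to the row of $G$ in direction $f$ shows that $\|G^\top f\|\ge\frac12\sqrt d\,\|f\|$, except with probability $3^{2t}e^{-cd}\le n^{-2}$. Since $\|M\|\le1$, equation (4) gives $\|f\|\le18n\|\xi\|/\sqrt d$. Therefore
$$\|u'\|\le\|f\|+3\sqrt n\,\|\xi\|\le21n\|\xi\|/\sqrt d.$$
The last two displays give $\gamma\|J^\top u\|\le C\sqrt n\,\|(\hat u')_A\|\,\|\xi\|$. With (8), this proves (7). ∎

**Proof of Theorem 6.** Work on the events of (6), Lemma 4 and Assumption 1. The rest of the proof is deterministic. Let $B_t=S_t\cap\operatorname{supp}b$, and put
$$m_t=|B_t|/n,\qquad\beta_{t+1}=\|b_{B_t}\|,\qquad\omega_t=\gamma+h(m_t),\qquad\beta_0=\infty.$$
If $|B_t|\ge80\log n$, then by Assumption 1 at least half the corruptions in $B_t$ exceed $m_t/80$ in magnitude. So
$$m_t\le80\frac{\log n}n\qquad\text{or}\qquad\beta_{t+1}^2\ge cn\,m_t^3.\tag{9}$$

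**Step I: linear convergence.** At least $\nu n$ clean samples are not selected, and their residual vector has norm at most $C\sqrt n(E_t+\sigma)$. So every selected residual is at most $C(E_t+\sigma)$ in magnitude. Now use $b=r_t+X\Delta_t-\eta$, the least-squares formula and (6). They give
$$\beta_{t+1}\le C\sqrt n\,(\sqrt{\omega_t}\,E_t+\sigma),\qquad E_{t+1}\le C\sqrt{\omega_t/n}\;\beta_{t+1}+C\sigma.\tag{10}$$

Let $\kappa$ be a small constant. The constants in (10) and in Steps II and III do not depend on it.

We can arrange that $\omega_t\le\kappa^2$ for all $t$. In case (i), this follows by taking $\gamma$ and $\varepsilon$ small. In case (ii), (9) and (10) show that $m_t$ is small whenever $E_t+\sigma$ is small. Then $E_{t+1}\le E_t/2+C\sigma$, so smallness persists.

Call round $t$ *live* if $E_t>\sigma/\kappa$. Since $E_{t+1}\le C\kappa^2E_t+C\sigma$, the live rounds form an initial segment. After that segment, the theorem's bounds hold with final constant $1/\kappa$. For live $t$, (10) gives
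$$\beta_{t+1}\le C\kappa\sqrt n\,E_t,\qquad\sqrt n\,E_t\le C\kappa\beta_t.\tag{11}$$
For small $\kappa$, live rounds therefore satisfy $E_t\le e^{-40t}$ and $\beta_{t+1}\le C\kappa^2\beta_t\le\beta_t/16$. By Lemma 4, they also satisfy
$$\|(r_t-b)_A\|\le C\sqrt n\,E_t\big((t+1)\sqrt{h_A}+\lambda_t(A)\big)\qquad(t\le\log n).\tag{12}$$

We prove by induction, over live $t\le\frac1{12}\log n$, that
$$\lambda_t(A)\le\frac{4\|b_A\|}{\beta_t}+6^t\sqrt{\kappa h_A}\qquad\text{for all }A.\tag{13}$$
This holds at $t=0$, since $\lambda_0=0$.

**Step II: (13) implies that few bad samples are selected.** Take $A=B_t$ in (12) and (13). Selected residuals are at most $CE_t$, so
$$\beta_{t+1}\le C6^t\sqrt{nh(m_t)}\,E_t+C\sqrt n\,E_t\,\beta_{t+1}/\beta_t.$$
By (11), the last term is at most $\beta_{t+1}/2$. Hence
$$\beta_{t+1}\le C6^t\sqrt{nh(m_t)}\,E_t.\tag{14}$$
If $m_t>a_t$, combining (14) with (9) gives $m_t\le C6^ta_t\sqrt{\log(e/a_t)}$. In all cases, then,
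$$h(m_t)\le C6^ta_t\log^{3/2}(e/a_t).\tag{15}$$
Substituting (14) and (15) into (10) proves (1) for this round.

**Step III: closing the induction.** Suppose round $t+1$ is live. By (15), $36^th(m_t)\le C\,216^t\sqrt{a_t}$. This is at most $C$, because $E_t\le e^{-40t}$ and $t\le\frac1{12}\log n$. So (13) gives
$$\lambda_t(B_t)\le C\kappa^2+C\sqrt\kappa\le\tfrac14,$$
and hence $\|P_{U_t}b_{B_t}\|\le\beta_{t+1}/4$.

Write $u=u_{t+1}=(r_{t+1})_{S_t}$ and $u'=P_{U_t^\perp}u$. By (6) and (11),
$$\|u-b_{B_t}\|\le C\sqrt n\,E_{t+1}\le\beta_{t+1}/4.$$
Thus $\|u\|\le\frac54\beta_{t+1}$ and $\|u'\|\ge\frac12\beta_{t+1}$.

For any $A$, we have $\|u'_A\|\le\|u_A\|+\lambda_t(A)\|u\|$. Using (12) and (11) at round $t+1$,
$$\begin{aligned}\lambda_{t+1}(A)&\le\lambda_t(A)+\|u'_A\|/\|u'\|\\&\le\tfrac72\lambda_t(A)+\frac{2\|b_A\|}{\beta_{t+1}}+C\kappa\big((t+2)\sqrt{h_A}+\lambda_{t+1}(A)\big).\end{aligned}$$
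For small $\kappa$, this gives
$$\lambda_{t+1}(A)\le4\lambda_t(A)+\frac{3\|b_A\|}{\beta_{t+1}}+(t+2)\sqrt{\kappa h_A}.$$
Since $\beta_{t+1}\le\beta_t/16$ and $4\cdot6^t+t+2\le6^{t+1}$, inequality (13) holds at $t+1$. This completes the proof of (1).

**Step IV: counting rounds.** Put $L_t=\log(1/E_t)$, so that $L_t\ge40t$ in live rounds. While round $t+1$ is live, the noise term in (10) is at most $E_{t+1}/2$. If also $E_t\ge(\log n)/n$, Step II gives
$$L_{t+1}\ge\tfrac32L_t-4t-\tfrac32\log(1+L_t)-C.$$
Since $4t\le L_t/10$, we have $L_{t+1}\ge1.3L_t$ after a constant number of rounds. From then on $t\le C\log L_t$, so
$$L_{t+1}\ge\tfrac32L_t\Big(1-\frac{C\log L_t}{L_t}\Big).$$
The corrections are summable, because $L_t$ grows geometrically. Hence $L_t\ge c(3/2)^t$ for $t\ge1$. Within $\log_{3/2}\log(n\wedge\delta^{-1})+C$ rounds, either the live segment ends or $E_t\le\delta\vee\frac{\log n}n$.

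Once $E_t\le(\log n)/n$, each further live round multiplies the error by at most $n^{-1/3}$, since $t=O(\log\log n)$. After seven such rounds, $E_t\le n^{-3}$. If this round is still live, (11) gives $\beta_{t+1}<n^{-2}$. Then $B_t$ is empty, and $E_{t+1}\le C\sigma$.

Finally, $E_{t+1}\le E_t/2+C\sigma$ holds in every round, so the bound $E_T\le\delta+C\sigma$ persists once it is reached. ∎
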